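\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{ptyQ}{Property Q}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\renewcommand{\SS}{\mathscr S}
\renewcommand{\AA}{\mathscr A}
\newcommand{\V}{\mathcal V_n}
\newcommand{\En}{\mathcal E}
\newcommand{\pp}{\mathfrak p}
\newcommand{\mm}{\mathfrak m}
\newcommand{\sfd}{\mathsf d}
\newcommand{\CE}{\mathsf{CE}}
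\newcommand{\pCE}{\mathsf{pCE}}
\newcommand{\Ggamma}{\boldsymbol\Gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[Approximation in metric Sobolev spaces]{Approximation in Metric Sobolev Spaces: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fornasier and Sodini \cite{ForSod26} bound the expected error of regularized least squares on a metric measure space, for exact and for noisy random samples. Their argument, like that of Cohen, Davenport, and Leviatan on which it builds, rests on the matrix Chernoff inequality. We give a short and self-contained proof that uses only first and second moments. A product of random contractions provides a crude lower bound for the normal matrix, and a leave-one-out identity shows that this bound is enough. The resulting estimates have smaller constants and hold under a weaker condition on the number of samples. They also apply directly to the Cheeger energy, without any approximation of its density.
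\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The purpose of this work is to show that the error analysis of regularized least squares on metric measure spaces requires only elementary linear algebra and probability. The problem is to recover a bounded function from its values at $N$ random points. One fits the data in an $n$-dimensional space of Lipschitz functions, with a sampled Sobolev energy as a penalty, and truncates the result. The main theorems of Fornasier and Sodini \cite[Theorems 3.7 and 3.8]{ForSod26} bound the mean square error of this procedure by the best approximation error, a regularization term, a noise term, and a remainder of order $N^{-r}$. They extend results of Fornasier, Heid, and Sodini \cite{ForHeiSod25} on the Wasserstein space.

Both works follow the method of Cohen, Davenport, and Leviatan \cite{CohDavLev13}, whose decisive step is to show that an empirical Gram matrix is close to its mean in spectral norm. This is done by the matrix Chernoff inequality, which in turn is derived from the Golden--Thompson inequality \cite{AhlWin02} or from Lieb's concavity theorem \cite{Tro12}. In \cite{ForSod26} it is applied to both ends of the spectrum of two matrices. The error is then split into pieces that are estimated separately, partly by referring to \cite{CohDavLev13}.

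A different tradition compares the estimator with the one obtained from one more sample. Such leave-one-out arguments were used for least squares by Forster and Warmuth \cite{ForWar02} and by Mourtada, Va\v{s}kevi\v{c}ius, and Zhivotovskiy \cite{MouVasZhi21}, whose bounds contain a term of order $n/N$ even for exact data. Closest to us in spirit is the analysis of ridge regression by Mourtada and Rosasco \cite{MouRos22}, which also avoids matrix concentration. There the linear model is well specified, and the penalty bounds the normal matrix from below deterministically. In the present problem the target is arbitrary, and the penalty is random and may vanish.

This raises the question of how much one needs to know about the normal matrix. That lower bounds suffice is well known, see e.g.\ \cite{Oli16}. Our observation is that even a lower bound of the wrong order suffices. The matrix is a sum of $N$ terms, and it only has to dominate a fixed multiple of \emph{one} of them. Such a bound can be proved in a few lines, by looking at a product of contractions in place of the sum. The product is small in mean square, by the computation that Strohmer and Vershynin \cite{StrVer09} use for the randomized Kaczmarz method. It cannot be small unless the sum is large, by a version of Sen's inequality for products of projections \cite[Lemma 2]{Sen11}; a similar link between stability and excitation is classical in adaptive control \cite{And77}. We claim no novelty for these ingredients, all of which are proved below. Our contribution is to combine them with the leave-one-out identity so that the matrix Chernoff inequality is no longer needed.

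Section \ref{sec:setting} fixes the setting. Section \ref{sub:direct} contains the whole proof. It involves one random event, and it treats the approximation and regularization errors in a single step. The two main theorems of \cite{ForSod26} are recovered in full in Corollary \ref{cor:FS}. Section \ref{sub:cheeger} treats their variants for an approximated Cheeger energy. For the noisy variant we need the approximation parameter to be small, and we show that some restriction of this kind is necessary.

\section{Quadratic energies on metric measure spaces}\label{sec:setting}

Let $(\SS,\sfd)$ be a complete and separable metric space with a Borel probability measure $\pp$, and let $\|\cdot\|_\pp$ be the norm of $L^2(\SS,\pp)$. For a bounded Lipschitz function $g\in\Lip_b(\SS,\sfd)$, let $\lip g(x)$ be the limit of the Lipschitz constants of $g$ on balls centered at $x$ as the radius tends to zero. The \emph{pre-Cheeger energy} with respect to a finite measure $\mm$ is
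\[
\pCE_{2,\mm}(g):=\int_\SS(\lip g)^2\de\mm .
\]
The \emph{Cheeger energy} $\CE_{2,\pp}$ is the lower semicontinuous envelope of $\pCE_{2,\pp}$ in $L^2(\SS,\pp)$.

We fix $\lambda\ge0$ and a space $\V\subset\Lip_b(\SS,\sfd)$ with a basis $f_1,\dots,f_n$ that is orthonormal in $L^2(\SS,\pp)$. We write
\[
\phi:=(f_1,\dots,f_n)^\top,\qquad g_w:=w^\top\phi\quad(w\in\R^n),
\]
so that $\|g_w\|_\pp=|w|$ and $\int_\SS|\phi|^2\de\pp=n$. The penalty $\En$ can be any energy of the following form.

\begin{ptyQ}[Quadratic density]
There is a $\pp$-integrable Borel field $D$ of symmetric positive semi-definite $n\times n$ matrices such that $\En_\mm(g_w)=\int_\SS w^\top Dw\de\mm$, for $\mm=\pp$ and for empirical measures $\mm$, and
\[
K:=\esssup_{x\in\SS}\big(|\phi(x)|^2+\lambda\tr D(x)\big)<\infty .
\]
\end{ptyQ}

The essential supremum is taken with respect to $\pp$; note that $K\ge n$. We also set
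\[
\mu:=\min_{|w|=1}\En_\pp(g_w),\qquad a:=1+\lambda\mu\ge1 .
\]
The number $\mu$ is called $\mu_{\min,n}$ in \cite{ForSod26}, where the basis is chosen to diagonalize $\En_\pp$. Both settings of that paper fall under Property Q.

\begin{example}[Pre-Cheeger energy]\label{ex:pce}
Suppose that $\V$ lies in an algebra $\AA\subset\Lip_b(\SS,\sfd)$ carrying a symmetric bilinear map $\Ggamma:\AA\times\AA\to L^1(\SS,\pp)$ with $(\lip g)^2=\Ggamma(g,g)$ almost everywhere. This is Property P2$'$ of \cite{ForSod26}. Put $D_{ik}:=\Ggamma(f_i,f_k)$. Outside a single null set, $(\lip g_w)^2=w^\top Dw$ for all rational $w$, hence for all $w$, because $w\mapsto\lip g_w(x)$ is a seminorm. We set $D:=0$ on the null set. Then $D$ is positive semi-definite and bounded. On $\V$ we have $\En_\pp=\pCE_{2,\pp}$, and almost surely the same identity holds for the empirical measure of a sample from $\pp$. The continuity assumption P3 of \cite{ForSod26} is not needed.
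\end{example}

\begin{example}[Cheeger energy]\label{ex:ce}
If $(\SS,\sfd,\pp)$ is infinitesimally Hilbertian, then $\CE_{2,\pp}(g)=\int_\SS\Ggamma(g,g)\de\pp$ for a symmetric bilinear map $\Ggamma$, and $0\le\Ggamma(g,g)\le(\lip g)^2$ almost everywhere for $g\in\Lip_b(\SS,\sfd)$; see \cite{GigPas20}, in particular Theorem 4.3.3. Choose Borel representatives $D_{ik}$ of $\Ggamma(f_i,f_k)$. Testing again with rational vectors, we may assume that $D$ is bounded and positive semi-definite. Then Property Q holds with $\En_\pp=\CE_{2,\pp}$ on $\V$.
\end{example}

\section{Regularized least squares for bounded functions}

Throughout this section we assume Property Q and fix a measurable function $f:\SS\to[-M,M]$. The points $x_1,\dots,x_N$ are independent with law $\pp$, they are defined on a probability space $(\Omega,\PP)$, and $\pp_N:=\frac1N\sum_{j=1}^N\delta_{x_j}$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\preceq$ for the order of symmetric matrices.

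\subsection{Direct approach}\label{sub:direct}

We first introduce the estimator.

\begin{definition}\label{def:S}
For data $u\in\R^N$, let $S(u)$ be a minimizer over $g\in\V$ of
\[
\frac1N\sum_{j=1}^N|u_j-g(x_j)|^2+\lambda\En_{\pp_N}(g).
\]
If there are several minimizers, any measurable choice is allowed. We write $S(f)$ when $u_j=f(x_j)$, and $Tg:=-M\vee g\wedge M$ for the truncation of a function $g$.
\end{definition}

Let $\Phi\in\R^{n\times N}$ be the matrix with columns $\phi(x_1),\dots,\phi(x_N)$, and put
\[
X_j:=\phi(x_j)\phi(x_j)^\top+\lambda D(x_j),\qquad A:=\sum_{j=1}^NX_j,\qquad\Sigma:=\E X_1=I+\lambda\int_\SS D\de\pp .
\]
The coefficients $w$ of $S(u)$ solve the normal equation $Aw=\Phi u$. Since $\tr X_j\le K$, we have almost surely
\begin{equation}\label{eq:basic}
0\preceq X_j\preceq KI,\qquad\Sigma\succeq aI,\qquad\Phi\Phi^\top\preceq A .
\end{equation}

To bound $A$ from below we use a deterministic inequality. For projections it is \cite[Lemma 2]{Sen11}.

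\begin{lemma}\label{le:prod}
Let $Y_1,\dots,Y_N$ be symmetric matrices with $0\preceq Y_j\preceq I$, and put $Q_0:=I$ and $Q_j:=(I-Y_j)Q_{j-1}$. Then
\[
|v-Q_Nv|^2\le\sum_{j=1}^Nv^\top Y_jv\qquad\text{for every }v\in\R^n .
\]
\end{lemma}

\begin{proof}
The vectors $d_j:=v-Q_jv$ satisfy $d_0=0$ and $d_j=(I-Y_j)d_{j-1}+Y_jv$. For $y\in[0,1]$ and $s,t\in\R$, convexity gives $((1-y)s+yt)^2\le s^2+yt^2$. Applying this to each coordinate in an orthonormal eigenbasis of $Y_j$, we get $|d_j|^2\le|d_{j-1}|^2+v^\top Y_jv$. It remains to sum over $j$.
\end{proof}

\begin{proposition}\label{prop:stab}
The event $\Omega_+:=\{A\succeq3aKI\}$ satisfies $\PP(\Omega\setminus\Omega_+)\le4n\,\mathrm e^{-N/(8K)}$.
\end{proposition}

\begin{proof}
We apply Lemma \ref{le:prod} to $Y_j:=X_j/(12aK)$. By \eqref{eq:basic} we have $0\preceq Y_j\preceq\frac12I$, so that
\[
\E\big[(I-Y_j)^2\big]\preceq I-\tfrac32\,\E Y_j\preceq\Big(1-\frac1{8K}\Big)I .
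\]
As $Y_j$ is independent of $Q_{j-1}$, this gives $\E\|Q_j\|_F^2\le(1-\frac1{8K})\E\|Q_{j-1}\|_F^2$, and hence $\E\|Q_N\|_F^2\le n\,\mathrm e^{-N/(8K)}$. By Markov's inequality, $\|Q_N\|_F\le\frac12$ outside an event of probability at most $4n\,\mathrm e^{-N/(8K)}$. When $\|Q_N\|_F\le\frac12$, the lemma yields
\[
v^\top Av\ge12aK\,|v-Q_Nv|^2\ge3aK\,|v|^2\qquad\text{for every }v\in\R^n .\qedhere
\]
\end{proof}

Given $r>0$, our condition on the number of samples is
\begin{equation}\label{eq:cond}
\frac N{\log N}\ge8(1+r)K,\qquad N\ge2 .
\end{equation}
It forces $N\ge8\log2>\mathrm e$, hence $N\ge8K\ge8n$, and so $\PP(\Omega\setminus\Omega_+)\le4nN^{-1-r}\le\frac12N^{-r}$. Since $|f-Tg|\le\min\{|f-g|,2M\}$, every random element $g$ of $\V$ then satisfies
\begin{equation}\label{eq:trunc}
\E\|f-Tg\|_\pp^2\le\int_{\Omega_+}\|f-g\|_\pp^2\de\PP+2M^2N^{-r}.
\end{equation}
We compare the last integral with the regularized best approximation error
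\[
R_\lambda(f):=\min_{g\in\V}\Big(\|f-g\|_\pp^2+\lambda\En_\pp(g)\Big),
\]
starting with exact data.

\begin{theorem}\label{teo:exact}
If \eqref{eq:cond} holds, then $f^\star:=TS(f)$ satisfies
\[
\E\|f-f^\star\|_\pp^2\le\frac{16}9R_\lambda(f)+2M^2N^{-r}.
\]
\end{theorem}

\begin{proof}
Enlarging $\Omega$ if necessary, draw one more independent point $x_0$ with law $\pp$. For $j=0,\dots,N$ put
\[
B_j:=\begin{pmatrix}\phi(x_j)^\top\\(\lambda D(x_j))^{1/2}\end{pmatrix}\in\R^{(n+1)\times n},\qquad
y_j:=\begin{pmatrix}f(x_j)\\0\end{pmatrix}\in\R^{n+1}.
\]
Then $\|B_j\|^2\le\|B_j\|_F^2\le K$ almost surely, and
\[
|B_jv-y_j|^2=|f(x_j)-g_v(x_j)|^2+\lambda v^\top D(x_j)v .
\]
Thus $S(f)=g_w$, where $w$ minimizes $v\mapsto\sum_{j=1}^N|B_jv-y_j|^2$. Let $\bar w$ be the minimizer of least norm of the same sum over $j=0,\dots,N$, and let $\rho_j:=B_j\bar w-y_j$ be its residuals.

Since $\bar w$ is a symmetric function of $x_0,\dots,x_N$, all the residuals have the same law. Hence, for every fixed $v\in\R^n$,
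\[
\E|\rho_0|^2=\frac1{N+1}\,\E\sum_{j=0}^N|\rho_j|^2\le\frac1{N+1}\,\E\sum_{j=0}^N|B_jv-y_j|^2=\|f-g_v\|_\pp^2+\lambda\En_\pp(g_v),
\]
so $\E|\rho_0|^2\le R_\lambda(f)$. Subtracting the normal equations of $w$ and $\bar w$ gives $A(w-\bar w)=B_0^\top\rho_0$. On $\Omega_+$ we have $\|A^{-1}\|\le1/(3K)$, and therefore
\[
|f(x_0)-g_w(x_0)|\le|B_0w-y_0|=|\rho_0+B_0A^{-1}B_0^\top\rho_0|\le\tfrac43|\rho_0| .
\]
Neither $w$ nor $\Omega_+$ depends on $x_0$. Squaring and integrating, we obtain
\begin{equation}\label{eq:bias}
\int_{\Omega_+}\|f-S(f)\|_\pp^2\de\PP\le\frac{16}9R_\lambda(f),
\end{equation}
and \eqref{eq:trunc} concludes the proof.
\end{proof}

Next we allow noisy data $\widetilde f_j:=f(x_j)+\eta_j$. Here $\eta=(\eta_1,\dots,\eta_N)$ is independent of the points and has centered i.i.d.\ entries of variance at most $\sigma^2$.

\begin{theorem}\label{teo:noisy}
If \eqref{eq:cond} holds, then $\widetilde f^\star:=TS(\widetilde f)$ satisfies
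\[
\E\|f-\widetilde f^\star\|_\pp^2\le\frac{16}9R_\lambda(f)+\frac83\,\frac{\sigma^2}{(1+\lambda\mu)^2}\,\frac nN+2M^2N^{-r}.
\]
\end{theorem}

\begin{proof}
On $\Omega_+$ the normal equation gives $S(\widetilde f)=S(f)+g_{W\eta}$, where $W:=A^{-1}\Phi$. Averaging over the noise removes the cross term, so on $\Omega_+$
\[
\E\big[\|f-S(\widetilde f)\|_\pp^2\,\big|\,x_1,\dots,x_N\big]\le\|f-S(f)\|_\pp^2+\sigma^2\|W\|_F^2 .
\]
In view of \eqref{eq:trunc} and \eqref{eq:bias}, it remains to show that $\int_{\Omega_+}\|W\|_F^2\de\PP\le8n/(3a^2N)$.

Put $Z:=\Sigma^{-1}A-NI$, so that $NW=\Sigma^{-1}\Phi-ZW$. By \eqref{eq:basic}, on $\Omega_+$ we have $WW^\top\preceq A^{-1}$, hence $\|W\|^2\le1/(3aK)$ and
\begin{equation}\label{eq:W}
N^2\|W\|_F^2\le\frac2{a^2}\|\Phi\|_F^2+\frac2{3aK}\|Z\|_F^2 .
\end{equation}
Here $\E\|\Phi\|_F^2=Nn$. Moreover, $Z$ is the sum of the independent centered matrices $\Sigma^{-1}X_j-I$, and $\E[X_1^2]\preceq K\Sigma$. Consequently
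\[
\E\|Z\|_F^2\le N\,\E\|\Sigma^{-1}X_1\|_F^2=N\tr\big(\Sigma^{-1}\E[X_1^2]\Sigma^{-1}\big)\le NK\tr\Sigma^{-1}\le\frac{NKn}a .
\]
The right-hand side of \eqref{eq:W} thus has mean at most $(2+\frac23)Nn/a^2$, as required.
\end{proof}

The main theorems of \cite{ForSod26} now follow by comparing constants. In the notation of that paper, $P_n$ is the orthogonal projection of $L^2(\SS,\pp)$ onto $\V$, and
\begin{gather*}
e(f,n):=\|f-P_nf\|_\pp^2,\qquad c_\delta:=(1+\delta)\log(1+\delta)-\delta,\\
K_\lambda(n):=\sup_{x\in\SS}\sum_{i=1}^n\big(|f_i(x)|^2+\lambda\Ggamma(f_i,f_i)(x)\big).
\end{gather*}
The quantities called $\sigma^\lambda_{\min,n}$ and $\sigma^\lambda_{\max,n}$ there are $a$ and $b:=\|\Sigma\|$.

\begin{corollary}[{\cite[Theorems 3.7 and 3.8]{ForSod26}}]\label{cor:FS}
In the setting of Example \ref{ex:pce}, let $r>0$ and assume that
\begin{equation}\label{eq:FScond}
\frac N{\log N}\ge\frac{(1+r)K_\lambda(n)}{a\,c_{1/(2b)}},\qquad N\ge2 .
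\end{equation}
Put $\kappa:=c_{1/2}\big/\big((1+r)(1/2+\lambda\mu)^2\log N\big)$. Then
\begin{align*}
\E\|f-f^\star\|_\pp^2&\le2(1+\kappa)\,e(f,n)+4\lambda\,\pCE_{2,\pp}(P_nf)+4M^2N^{-r},\\
\E\|f-\widetilde f^\star\|_\pp^2&\le2(1+\kappa)\,e(f,n)+8\lambda\,\pCE_{2,\pp}(P_nf)+\frac{4\sigma^2}{(1/2+\lambda\mu)^2}\frac nN+4M^2N^{-r}.
\end{align*}
\end{corollary}

\begin{proof}
We have $c_\delta=\int_0^\delta\log(1+s)\de s<\delta^2/2$ and $1\le a\le b$, so $a\,c_{1/(2b)}<1/8$. Since $K\le K_\lambda(n)$, condition \eqref{eq:FScond} implies \eqref{eq:cond}. Inserting $R_\lambda(f)\le e(f,n)+\lambda\,\pCE_{2,\pp}(P_nf)$ in Theorems \ref{teo:exact} and \ref{teo:noisy} gives both bounds, term by term.
\end{proof}

\begin{remark}
When $N$ is of the order of $K\log N$, the lower bound in Proposition \ref{prop:stab} is smaller than $\lambda_{\min}(\E A)=aN$ by a logarithmic factor. We therefore do not reprove the auxiliary concentration estimates of \cite[Proposition 3.6]{ForSod26}. This loss does not reach the theorems, because the bound is applied only to the correction terms $B_0A^{-1}B_0^\top\rho_0$ and $ZW$.
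\end{remark}

\subsection{The Cheeger energy and its approximation}\label{sub:cheeger}

By Example \ref{ex:ce}, Theorems \ref{teo:exact} and \ref{teo:noisy} hold as they stand for the Cheeger energy of any infinitesimally Hilbertian space. In \cite[Section 3.2]{ForSod26} the field $D$ of that example is first replaced by a continuous symmetric field $D_\eps$ such that
\[
\pp(\{D_\eps\ne D\})\le\eps,\qquad\int_\SS|(D_\eps-D)_{ik}|\de\pp<\eps\quad\text{for all }i,k .
\]
This step is no longer needed, but the estimators it produces are covered as well. Let $f^\star_\eps$ and $\widetilde f^\star_\eps$ be defined like $f^\star$ and $\widetilde f^\star$, with any such $D_\eps$ in place of $D$ in Definition \ref{def:S}. We set them equal to zero when no minimizer exists.

\begin{theorem}\label{teo:eps}
In the setting of Example \ref{ex:ce}, assume \eqref{eq:cond}. Then $f^\star_\eps$ and $\widetilde f^\star_\eps$ satisfy the bounds of Theorems \ref{teo:exact} and \ref{teo:noisy}, respectively, with the additional term $4M^2N\eps$.
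\end{theorem}

\begin{proof}
Remove from $\Omega_+$ the event that $D_\eps(x_j)\ne D(x_j)$ for some $j$, which has probability at most $N\eps$. On what remains, the two functionals coincide and have the same unique minimizer. The removed event adds at most $4M^2N\eps$ to the right-hand side of \eqref{eq:trunc}.
\end{proof}

\begin{remark}[Comparison with the statements in \cite{ForSod26}]
Theorems 3.13 and 3.14 of \cite{ForSod26} assume \eqref{eq:FScond}, which we read with the map $\Ggamma$ of Example \ref{ex:ce}. They assert the bounds of Corollary \ref{cor:FS} for $f^\star_\eps$ and $\widetilde f^\star_\eps$, with three changes: $\CE$ replaces $\pCE$, the term $4M^2N\eps$ is added, and $\mu$ is replaced by $\mu^\eps:=\min_i\int_\SS(D_\eps)_{ii}\de\pp$, computed in a basis diagonalizing $\En_\pp$.

Theorem \ref{teo:eps} implies the first statement for every $\eps$. It implies the second whenever $\lambda\eps\le1/2$, because $|\mu^\eps-\mu|<\eps$ then gives $0<1/2+\lambda\mu^\eps\le1+\lambda\mu$.

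The second statement cannot hold for all such $D_\eps$ without a restriction on $\lambda\eps$. Take $[0,1]$ with the Lebesgue measure, the space of constant functions, $f=0$, $M=\sigma=1$, and random signs $\eta_j$. Then $D=0$, and \eqref{eq:FScond} holds with $r=2$ for large $N$, whatever $\lambda$ is. Let $\eps=N^{-3}$, and let $D_\eps\ge0$ be supported in $[0,\eps]$ with integral $\eps/2$. If no point falls in $[0,\eps]$, the estimator is the average of the signs, so the expected error is at least $(1-N^{-2})/N$. The asserted bound, however, tends to $8N^{-2}$ as $\lambda\to\infty$.
\end{remark}

\end{document}
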